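# The Exact Cost of Separate Inputs in Heavy-Tailed Model Selection: Sharp Minimax Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selection of the model with the smallest Expected Shortfall (ES) among $K$ candidates, each evaluated $n$ times. A reference loss has a bounded $p$th moment with $p<2$, and every candidate is close to the reference in $L^r$. Zhong (2026) determined the order of the minimax simple regret: $\sqrt{\log K/n}$ on shared inputs and $(\log K/n)^{\gamma}$, with $\gamma<1/2$, on independent inputs. We determine the regret up to a factor $1+o(1)$.

For independent inputs, our formula holds for every $K\ge2$, fixed or growing, whenever $\log K/n\to0$. It also covers contrast orders $p<r<2$. Its constant comes from a first-order differential equation, whose solution gives both an optimal replacement for winsorization and the least favorable tail. With bounded contrasts, the constant is an explicit function of the lowest eigenvalue of $-d^2/dx^2+|x|^p$.

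For shared inputs and $r\ge2$, we obtain the exact constant as $K\to\infty$. With bounded contrasts, it depends on neither the order nor the size of the reference moment.

## 1 Introduction

Evaluating all models on the same inputs lets a rare, large loss cancel from their comparison. Zhong (2026, Theorem 1) showed that giving up this cancellation changes the minimax exponent of ES selection. That theorem leaves unspecified constants between its upper and lower bounds. It therefore does not say how many independent evaluations replace one shared evaluation, or which rate-optimal selector uses its data efficiently.

We answer both questions to first order. Let $\tau$ be the tail fraction, $M$ the $L^p$ bound on the reference, and $B$ the $L^r$ bound on the contrasts. We prove

$$
\mathfrak R_{\rm sync}\sim\frac1\tau\sqrt{\frac{2v_\star\log K}{n}},\qquad
\mathfrak R_{\rm ind}\sim\frac{A(p,r)}{\tau}\,M^{2\gamma}(2B)^{1-2\gamma}\,\frac{\kappa_K}{n^{\gamma}},
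$$

where $\sim$ means that the ratio tends to one. The first formula requires $K\to\infty$, and the second does not. Here $v_\star$ is a largest conditional variance, $\kappa_K$ is a one-dimensional Gaussian maximum, and $A(p,r)$ is determined by a differential equation.

Both sides of each bound need new constructions. Under independent evaluation, we optimize the whole shape of the truncation and of the rare tail. Under synchronized evaluation, we show that quantile fitting and all variation explained by the reference have lower order.

## 2 The Two Evaluation Experiments

We use the model of Zhong (2026). Let $\alpha\in(0,1)$ and $\tau=1-\alpha$. The reference loss $L_0$ and the candidate losses $L_1,\dots,L_K$ have joint law $P$ and marginals $P_j$. The Rockafellar–Uryasev (RU) objective and the ES of model $j$ are

$$
G_j(q)=q+\tau^{-1}\mathbb E(L_j-q)_+,\qquad \rho_j=\min_qG_j(q).
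$$

The lower $\alpha$-quantile $q_j$ of $L_j$ attains the minimum (Rockafellar & Uryasev, 2002).

**Moment assumptions.** Put $U_j=L_j-L_0$. For $1\le p<2$ and $p<r\le\infty$, the class $\mathcal P_K$ consists of the laws with

$$
\mathbb E|L_0|^p\le M_0=M^p,\qquad \max_{1\le j\le K}\|U_j\|_r\le B .
$$

The parameters $\alpha,p,r$ and $M,B>0$ stay fixed, and $1/\infty=0$. By Markov's inequality, every $q_j$ lies in $[-Q,Q]$, where $Q=(M+B)\min\{\alpha,\tau\}^{-1/p}$.

**Observations and risk.** The data have law $P^{\otimes n}$ under synchronized evaluation and $(\bigotimes_{j=0}^KP_j)^{\otimes n}$ under independent evaluation. The corresponding risks $\mathfrak R_{\rm sync}(n,K)$ and $\mathfrak R_{\rm ind}(n,K)$ are

$$
\inf_{\hat j}\ \sup_{P\in\mathcal P_K}\mathbb E\Big[\rho_{\hat j}-\min_{1\le j\le K}\rho_j\Big],
$$

where selectors may randomize.

## 3 Exact Minimax Results

Let $s\in[1,\infty)$ satisfy $1/r+1/s=1$, and set

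$$
a=p/s,\qquad d=2-p+2a,\qquad \gamma=a/d<1/2 .
$$

This $\gamma$ is the exponent in Zhong's theorem. Three further quantities enter the constants.

First, for $r\ge2$, define

$$
v_\star=\sup_{P\in\mathcal P_1}\mathbb E\operatorname{Var}\big((L_1-q_1)_+\mid L_0\big).\tag{1}
$$

We have $v_\star\le B^2$, because $(L_1-q_1)_+$ is within $|U_1|$ of $(L_0-q_1)_+$.

Second, let $c_\star$ be the least $c$ for which some Lipschitz function $\phi$ on $[0,\infty)$ satisfies

$$
\phi(0)=0,\qquad |1-\phi'(x)|^s+\phi(x)^2\le c\,x^p\quad\text{a.e.}\tag{2}
$$

Lemma 3 shows that $c_\star\in(0,2]$ exists and is attained with equality everywhere. Put

$$
A(p,r)=\frac d2\;c_\star^{\,2\gamma/p}\Big(1-\frac p2\Big)^{-(1-2\gamma)/r}\Big(\frac{s^2}{2p}\Big)^{\gamma}.\tag{3}
$$

Third, for independent standard normal variables $Z_j$, let

$$
\Psi_K(t)=\mathbb P\Big(\max_{2\le j\le K}Z_j>Z_1+t\Big),\qquad \kappa_K=\max_{t>0}t^{2\gamma}\Psi_K(t).
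$$

**Theorem 1 (Exact asymptotic minimax regret).** *Fix $\alpha\in(0,1)$, $1\le p<2$, and $M,B>0$. Let $n\to\infty$, with $K=K_n\ge2$ and $\log K/n\to0$.*

*(i) If $2\le r\le\infty$ and $K\to\infty$, then*

$$
\mathfrak R_{\rm sync}(n,K)\sim\frac1\tau\sqrt{\frac{2v_\star\log K}{n}}.
$$

*(ii) If $p<r\le\infty$, then*

$$
\mathfrak R_{\rm ind}(n,K)\sim\frac{A(p,r)}{\tau}\,M^{2\gamma}(2B)^{1-2\gamma}\,\kappa_K\,n^{-\gamma}.
$$

*Part (ii) is unchanged if the selector is told $P_0$ and $q_0,\dots,q_K$.*

**Proposition 2 (Values of the constants).**

*(a) For $r\ge2$, let*

$$
W_r(\tau)=\sup\Big\{\frac{xy}{x+y}\big(x^{1-s}+y^{1-s}\big)^{2/s}:\ 0<x\le\tau,\ 0<y\le1-x\Big\}.
$$

*Then $0<v_\star\le B^2W_r(\tau)$, with equality in the upper bound if $r\in\{2,\infty\}$ or $M\ge B$. Here $W_2=1$ and $W_\infty=4\bar\tau(1-\bar\tau)$, where $\bar\tau=\min\{\tau,1/2\}$.*

*(b) If $E_p$ is the lowest eigenvalue of $-d^2/dx^2+|x|^p$ on $L^2(\mathbb R)$, then*

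$$
A(p,\infty)=\frac{p+2}{2E_p\,(2p)^{p/(p+2)}}.
$$

*(c) As $K\to\infty$, $\kappa_K\sim(2\log K)^\gamma$.*

**Interpretation and scope.** The sequence $K_n$ is arbitrary, so (ii) holds uniformly in $K\ge2$ as $n/\log K\to\infty$. Likewise, (i) holds as $\min\{K,n/\log K\}\to\infty$.

For $r\ge2$, inverting the formulas gives the sample sizes needed for worst-case regret $\Delta$. As $\Delta\to0$ and $K\to\infty$,

$$
\frac{n_{\rm ind}}{n_{\rm sync}}\sim A(p,r)^{1/\gamma}\,\frac{M^2}{v_\star}\Big(\frac{2B}{\tau\Delta}\Big)^{1/\gamma-2}.
$$

This is the number of independent evaluations that replace one shared evaluation. It does not involve $K$.

## 4 How the Observation Protocol Determines the Constant

This section describes the arguments. The proofs are in the appendices.

**Shared inputs leave only conditional variance.** The leading error is the most favorable fluctuation among many inferior candidates. Fitting a quantile can only increase the population RU objective, so it gives those candidates no advantage. After $L_0$ is discretized, the part of each score explained by the reference lies in a fixed finite-dimensional space and contributes $O(n^{-1/2})$. Only the residual variance (1) is multiplied by $\log K$.

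**Independent inputs require a curved truncation.** Replace a positive loss $z$ by $T\phi(z/T)$. To first order, the relative bias is at most $B\|1-\phi'(L_0/T)\|_s$, and the score standard deviation is $T\|\phi(L_0/T)\|_2$. Inequality (2) charges both quantities to a single moment budget, whereas separate bias and variance bounds spend that budget twice. The best function solves

$$
(1-\phi')^s+\phi^2=c_\star x^p,\qquad\phi(0)=0.\tag{4}
$$

When $K\to\infty$, a deterministic $T$ suffices. For fixed $K$, the division between bias and noise also matters, and we choose $T$ from the reference sample.

**The same function yields the lower bound.** From $\phi$ we construct a tail density and a displacement for which Hölder's and the Cauchy–Schwarz inequalities are both equalities. The best candidate's tail is displaced downward, and the other tails upward. The score of this perturbation is proportional to $\phi$, so the statistic in the upper bound is also the asymptotically optimal test statistic.

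## 5 Bounded Contrasts in Closed Form

Let $r=\infty$, $\tau\le1/2$, and $K\to\infty$ with $\log K/n\to0$. Then

$$
\mathfrak R_{\rm sync}\sim2B\sqrt{\frac{2\alpha\log K}{\tau n}},\qquad
\mathfrak R_{\rm ind}\sim\frac{p+2}{2\tau E_p}\,(2B)^{\frac{2-p}{2+p}}\Big(\frac{M^2\log K}{pn}\Big)^{\frac p{p+2}}.
$$

The first expression is free of $p$ and $M$. With shared inputs, heavy tails therefore have no first-order cost, even in the constant.

In the second expression, the least favorable tail density is proportional to the squared ground state of $-d^2/dx^2+|x|^p$, rescaled and restricted to $x>0$. At $p=1$, the ground state is $\operatorname{Ai}(|x|-E_1)$, where $-E_1\approx-1.0188$ is the first zero of $\operatorname{Ai}'$. Hence $A(1,\infty)\approx1.169$.

## 6 Related Work

**Paired selection.** The closest result is Zhong (2026), which gives both rates up to constants for $1<p<2$, $r\ge2$, and $K\ge8$, with extensions to $p=1$ and $K=2$. We borrow its model, its centering of the RU objective at zero (Lemma 3 and Corollary 24 there), and its use of Hölder's inequality for relative bias. We also borrow its use of an atom at zero to fix the quantiles (Appendix G.2 there). Saad et al. (2023) exploit joint observations for selection by means.

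**Exact minimax regret.** Expected loss in selecting among normal means goes back at least to Somerville (1954). Joo (2025) treats asymptotic minimax regret with several arms. Stoye (2012) and Yata (2021) solve binary Gaussian problems under partial identification, the latter through the hardest one-dimensional subproblems of Donoho (1994). Our factor $\kappa_K$ is a $K$-candidate analogue of those binary formulas, and our tangent-line argument follows the same principle. Here the modulus of continuity, and a Gaussian reduction uniform over a heavy-tailed class, must first be established.

**Sharp constants under heavy tails.** Catoni (2012) and van Parys & Zwart (2026) obtain sharp constants for estimating one mean under a moment bound, without a contrast constraint. Pairing an optimal score with a law of least Fisher information is the idea of Huber (1964). Eigenvalue problems also arise in second-order minimax theory (Bickel, 1981), and Sudijono et al. (2026) encounter an Airy function in that setting. Our argument for $r=2$ uses an elementary inequality of Delyon (2009).

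## 7 Scope and Conclusion

The first-order minimax regret under independent evaluation is now determined for every number of candidates. For many candidates, the synchronized regret and the exchange rate between the protocols are determined as well.

**Limitations and future work.** We do not determine the synchronized constant for fixed $K$, and part (i) excludes $r<2$. When $2<r<\infty$ and $M<B$, the constant is given by (1), but we claim no closed form. The selectors use the class parameters. We give no bound on the $o(1)$ terms and report no experiments.

## A Proof Map and Conventions

Appendix B collects the common tools, and Appendix F proves Proposition 2.

| Claim | Upper bound | Lower bound |
|---|---|---|
| Theorem 1(i) | Appendix C | Appendix E.3 |
| Theorem 1(ii) | Appendix D | Appendix E.2 |

By passing to subsequences, it suffices to treat fixed $K$ and $K\to\infty$. Remainders in the upper bounds are uniform over $\mathcal P_K$. Constants may depend on approximation parameters, which stay fixed until after $n\to\infty$. In the upper bounds, we label a best candidate as 1.

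## B Shared Technical Lemmas

### B.1 Standard Bounds

Let $\hat F$ be the empirical cdf of a sample with cdf $F$. For absolutely continuous $g$ with integrable derivative, the empirical mean of $g$ minus its expectation is $\int g'(F-\hat F)$. For the empirical RU objective $\hat G_j$, this gives

$$
\sup_{|q|\le Q}\big|[\hat G_j(q)-\hat G_j(0)]-[G_j(q)-G_j(0)]\big|\le\frac Q\tau\|\hat F_j-F_j\|_\infty.\tag{5}
$$

For $J$ samples of size $n$, the inequality $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990) yields

$$
\mathbb E\max_{j\le J}\|\hat F_j-F_j\|_\infty^2\le C\log(2J)/n.\tag{6}
$$

Suppose each $\bar X_j$ averages $n$ i.i.d. centered variables with variance at most $v$ and absolute value at most $H$. Under arbitrary dependence across $j$,

$$
\mathbb E\max_{j\le K}\bar X_j\le\sqrt{2v\log K/n}+H\log K/n\tag{7}
$$

(Boucheron et al., 2013, Corollary 2.6 and Theorem 2.10).

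### B.2 The Optimal Profile

Write $R=1-p/2$, $V=p/2$, and $I=4V/s^2$.

**Lemma 3 (Profile and least favorable tail).** *The least constant $c_\star$ in (2) exists and lies in $(0,2]$. Equation (4) has a $C^1$ solution on $[0,\infty)$ with $w:=1-\phi'\in(0,1)$ for $x>0$. There are positive, continuous, integrable functions $m,f$ on $(0,\infty)$ with*

$$
m=fw^{s-1},\qquad m'=-(2/s)\phi f,
$$

$$
\int x^pf=\frac1{c_\star},\qquad\int w^sf=R,\qquad\int\phi^2f=V,\qquad\int m=\frac d2.\tag{8}
$$

*Proof.* **Shooting.** For $c>0$, consider

$$
\phi_c'=1-w_c,\qquad w_c=\big(cx^p-\min\{\phi_c^2,x^2\}\big)^{1/s},\qquad\phi_c(0)=0 .
$$

Near zero the bracket is at least $cx^p/2$. The Lipschitz constant in $\phi_c$ is then $O(x^{1-p/r})$, which is bounded. Hence there is a unique solution on a maximal interval $[0,X_c)$ on which the bracket is positive for $x>0$. It depends continuously on $c$ on compact subintervals.

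The set $\mathcal U=\{c:w_c>1\text{ somewhere}\}$ is therefore open. It contains $(2,\infty)$, since for $c>2$ the solution extends past 1 and $w_c(1)^s\ge c-1$.

For $c\in\mathcal U$, let $\bar\phi_c$ follow $\phi_c$ until $w_c$ first equals 1 and be constant afterwards. Then $0\le\bar\phi_c'\le1$, and $\bar\phi_c$ satisfies (2). Consequently $1-c^{1/s}\le\bar\phi_c(1)\le c^{1/2}$, so $\inf\mathcal U>0$.

From now on let $c=\inf\mathcal U$, and drop the subscript. Since $c\notin\mathcal U$, we have $0<w\le1$ and $0\le\phi\le x$ on $(0,X)$. Thus $w^s+\phi^2=cx^p$ there. At a point with $w=1$ we would have $(w^s)'=cpx^{p-1}>0$, forcing $c\in\mathcal U$. Hence $w<1$.

**Global existence.** Suppose $X<\infty$. Maximality gives $\phi(X-)^2=cX^p$. Take $c_k\in\mathcal U$ tending to $c$. By Arzelà–Ascoli, a subsequence of $\bar\phi_{c_k}$ converges locally uniformly to some $\bar\phi$. Continuous dependence and $w<1$ give $\bar\phi=\phi$ on $[0,X)$. Passing to the limit in the integrated form of (2),

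$$
\bar\phi(X+h)-\bar\phi(X)\ge\int_X^{X+h}\big[1-(cx^p-\bar\phi^2)^{1/s}\big]dx=h-o(h).
$$

However, $\bar\phi\le\sqrt c\,x^{p/2}$ with equality at $X$. The slope of this barrier at $X$ is $p\bar\phi(X)/(2X)\le p/2<1$, a contradiction. So $X=\infty$.

**The tail.** Define

$$
m(x)=m(0)\exp\Big(-\frac2s\int_0^x\phi w^{1-s}\Big),\qquad f=mw^{1-s}.
$$

Near zero, $w^{1-s}\asymp x^{-p/r}$ is integrable. For $x\ge1$, we have $\phi w^{1-s}\ge\phi(1)>0$. Thus $m$ decays exponentially, and $f=-sm'/(2\phi)$ has all moments. Choose $m(0)$ so that $c\int x^pf=1$.

Differentiating $w^s+\phi^2=cx^p$ and multiplying by $f$ gives $-s(m\phi')'=cpx^{p-1}f$. Multiply by $x$ and integrate by parts to obtain $s\int m\phi'=p$. A second integration by parts gives $s\int m\phi'=2\int\phi^2f$. Hence $\int\phi^2f=V$ and $\int w^sf=1-V=R$. Finally,

$$
\int m=\int mw+\int m\phi'=R+2V/s=d/2.
$$

**Minimality.** Let $\tilde\phi$ satisfy (2) with constant $\tilde c$. Convexity gives

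$$
(\tilde c-c)x^pf\ge f\big[-sw^{s-1}(\tilde\phi-\phi)'+2\phi(\tilde\phi-\phi)\big]=-s\big[m(\tilde\phi-\phi)\big]'.
$$

The right side integrates to zero. Therefore $\tilde c\ge c$, and $c=c_\star$. □

### B.3 Calibration

For $t>0$, put

$$
\omega(t)=\tau^{-1}A(p,r)M^{2\gamma}(2B)^{1-2\gamma}(t^2/n)^\gamma .
$$

Theorem 1(ii) states that $\mathfrak R_{\rm ind}\sim\omega(1)\kappa_K$. Define a scale $T$, a mass $\pi$, and a perturbation size $\eta$, all depending on $t$, by

$$
\pi T^p=c_\star M^p,\qquad T\eta(\pi R)^{1/r}=B,\qquad4n\pi\eta^2I=t^2.\tag{9}
$$

These equations have a unique positive solution. It satisfies $T\asymp(n/t^2)^{1/d}$, $\pi\asymp T^{-p}$, and $\eta\asymp T^{p/r-1}$. In particular, $\pi,\eta\to0$ when $t^2/n\to0$. Substituting (9) and (3), and using $2\gamma/p+(1-2\gamma)/r+\gamma=1$, gives

$$
\omega(t)=\frac{d\,\pi\eta T}{\tau}\asymp T^{-a}\asymp\frac{t\,T^{1-p/2}}{\sqrt n}.\tag{10}
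$$

### B.4 Gaussian Selection with Bias

**Lemma 4 (Equal gaps are least favorable).** *Let $\beta\ge0$, $\sigma>0$, $k\le K$, $\mu_1=0$, and $\mu_2,\dots,\mu_k\ge-\beta/\sigma$. Let $\chi_j$ be the probability that $j$ minimizes $\mu_j+Z_j$ over $1\le j\le k$. Then*

$$
\sum_{j=2}^k(\beta+\sigma\mu_j)\chi_j\le\sup_{u\in\mathbb R}(\beta+\sigma u)\Psi_K(u).
$$

*Proof.* We may assume $k\ge2$ and $\sigma=1$. Put $y_1=0$ and $y_j=\beta+\mu_j$ for $j\ge2$. Since $\chi_j\le\mathbb P(Z_1-Z_j>\mu_j)$, the function $\Pi=\sum_jy_j\chi_j$ extends continuously to $[0,\infty]^{k-1}$. Take a maximizer and delete its infinite coordinates, reducing $k$. At least one coordinate remains, because the maximum is positive.

Let $H$ be the standard normal hazard rate. It is increasing and log-concave, because $(\log H)''(x)=H'(x)-1=-\operatorname{Var}(Z\mid Z>x)$. With $S(x)=\prod_l\mathbb P(\mu_l+Z_l>x)$, we have

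$$
\chi_j=\int H(x-\mu_j)S(x)\,dx,\qquad
\nu_{jl}:=\frac{\partial\chi_l}{\partial\mu_j}=\int H(x-\mu_j)H(x-\mu_l)S(x)\,dx\quad(l\ne j).
$$

As the $\chi_l$ sum to one,

$$
\partial\Pi/\partial y_j=\chi_j-\sum_{l\ne j}(y_j-y_l)\nu_{jl}.
$$

This is positive at $y_j=0$. So at the maximizer, for every $j\ge2$, we have $y_j>0$ and the derivative vanishes.

Let $y_i$ and $y_j$ be the smallest and largest of $y_2,\dots,y_k$. Then $1/y_i\le\nu_{i1}/\chi_i$ and $\nu_{j1}/\chi_j\le1/y_j$. The ratio $\nu_{j1}/\chi_j$ is the mean of the increasing function $H$ under the density proportional to $H(x-\mu_j)S(x)$. By log-concavity, $H(x-\mu_j)/H(x-\mu_i)$ is nondecreasing in $x$. Hence $\nu_{i1}/\chi_i\le\nu_{j1}/\chi_j$, which forces $y_i=y_j$.

Thus $\mu_2,\dots,\mu_k$ share a value $u$, and $\Pi=(\beta+u)\Psi_k(u)\le(\beta+u)\Psi_K(u)$. □

## C Synchronized Upper Bound

Let $K\to\infty$ and $\vartheta=\sqrt{\log K/n}$. Use

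$$
n_1=\big\lceil n\max\{(\log K)^{-1/2},\vartheta\}\big\rceil
$$

rows for fitting, and the other $N\sim n$ rows for evaluation. Then $\log K/n_1\to0$ and $n_1^{-1/2}=o(\vartheta)$.

Let $\hat q_j$ be the empirical lower $\alpha$-quantile on the fitting rows, clipped to $[-Q,Q]$. It minimizes the empirical RU objective on that interval. By (5) and (6), the excess $e_j=G_j(\hat q_j)-\rho_j\ge0$ satisfies $\mathbb Ee_1=o(\vartheta)$. Also $1-F_j(\hat q_j)\le\tau+\|\hat F_j-F_j\|_\infty$. Hence, for each $\varepsilon>0$,

$$
\mathbb P\Big(\max_j\,[1-F_j(\hat q_j)]>\tau+\varepsilon\Big)\to0.\tag{11}
$$

Put $D_j=(L_j-\hat q_j)_+-(L_0-\hat q_j)_+$, so that $|D_j|\le|U_j|$. Let $\mu_j$ be its mean given the fitting rows, and let $\hat\mu_j$ be the estimate specified below. Using the evaluation rows, select a minimizer of

$$
\hat G_0(\hat q_j)-\hat G_0(0)+\hat\mu_j/\tau .
$$

By (5), this criterion is within $(Q/\tau)\|\hat F_0-F_0\|_\infty$ of $\rho_j-G_0(0)+e_j+(\hat\mu_j-\mu_j)/\tau$, simultaneously for all $j$. Since $e_{\hat j}\ge0$,

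$$
\tau\,\mathbb E(\rho_{\hat j}-\rho_1)\le\mathbb E(\hat\mu_1-\mu_1)+\mathbb E\max_j(\mu_j-\hat\mu_j)+o(\vartheta).\tag{12}
$$

### C.1 The Case $r=2$

Here $v_\star=B^2$ by Proposition 2(a). Let $\hat\mu_j$ be the sample mean of $D_j+\lambda D_j^2/6$, where $\lambda=B^{-1}\sqrt{2\log K/N}$.

Delyon's inequality states that $e^{x-x^2/6}\le1+x+x^2/3$ for real $x$. Indeed, $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Applying it with $x=-\lambda D_j$ gives

$$
\mathbb Ee^{\lambda N(\mu_j-\hat\mu_j)}\le e^{N\lambda^2B^2/3}.
$$

The maximum in (12) therefore has expectation at most $\lambda B^2/3+\log K/(\lambda N)$. The first term is at most $\lambda B^2/6$. These bounds sum to $B\sqrt{2\log K/N}$, as required.

### C.2 The Case $r>2$

For $0<\varepsilon<1/Q$, divide the line into finitely many cells. One cell is $\{|x|>1/\varepsilon\}$. The others are the level sets, within $[-1/\varepsilon,1/\varepsilon]$, of rounding toward zero onto $\varepsilon\mathbb Z$. Let $\mathcal C$ be the cell containing $L_0$.

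**Lemma 5 (Finite conditioning suffices).** *Let $D=(L_1-q)_+-(L_0-q)_+$. Let $v_\varepsilon$ be the supremum of $\mathbb E\operatorname{Var}(D\mid\mathcal C)$ over $P\in\mathcal P_1$ and $|q|\le Q$ with $\mathbb P(L_1>q)\le\tau+\varepsilon$. If $r>2$, then $\limsup_{\varepsilon\to0}v_\varepsilon\le v_\star$.*

*Proof.* On the unbounded cell, set $L_0'=L_1'=q$. Elsewhere, let $L_0'$ be the rounded value of $L_0$ and let $L_1'=L_0'+U_1$. The new law lies in $\mathcal P_1$. With $q'=q+\varepsilon$, we have $\mathbb P(L_1'>q')\le\tau+\varepsilon$.

Define $D'$ from $(L_0',L_1',q')$ as $D$ was defined. Hölder's and Markov's inequalities give

$$
\|D-D'\|_2\le4\varepsilon+B(M\varepsilon)^{p(1/2-1/r)}\to0.
$$

Since $L_0'$ is a function of $\mathcal C$, it suffices to bound

$$
v':=\mathbb E\operatorname{Var}(D'\mid L_0')=\inf_g\mathbb E(D'-g(L_0'))^2 .
$$

Mix the new law with the point mass at $(q,q)$, giving the latter weight $\lambda=\varepsilon/(\tau+\varepsilon)$. Under the mixture, the infimum above is at least $(1-\lambda)v'$. The candidate exceeds $q'$ with probability at most $\tau$, so its lower $\alpha$-quantile $q''$ is at most $q'$. Since $(z-q')_+$ is a 1-Lipschitz function of $(z-q'')_+$, replacing $q'$ by $q''$ cannot decrease the conditional variance.

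Dividing both losses by $(1+\lambda Q^p/M_0)^{1/p}$ returns the mixture to $\mathcal P_1$. Therefore

$$
(1-\lambda)v'\le(1+\lambda Q^p/M_0)^{2/p}v_\star .\qquad\square
$$

Let $r_0=\min\{r,3\}$ and $H=\vartheta^{-2/r_0}$. Let $\bar D_j$ be $D_j$ clipped to $[-H,H]$, and take $\hat\mu_j$ to be its sample mean. The clipping bias is at most $B^{r_0}H^{1-r_0}=o(\vartheta)$.

Condition on the fitting rows, and split $\bar D_j$ into $g_j(\mathcal C)=\mathbb E[\bar D_j\mid\mathcal C]$ and a residual. Let $\pi_l$ be the positive cell probabilities and $\hat\pi_l$ the observed frequencies. Since $\|g_j\|_2\le B$, the sampling errors of all the $g_j$ are bounded by

$$
B\Big(\sum_l(\hat\pi_l-\pi_l)^2/\pi_l\Big)^{1/2}.
$$

This has expectation $O_\varepsilon(N^{-1/2})=o(\vartheta)$.

Clipping does not increase conditional variance. Outside the event in (11), every residual thus has variance at most $v_\varepsilon$. On that event, the variance is still at most $B^2$. By (7) and $H\vartheta^2=o(\vartheta)$, the right side of (12) is at most $(\sqrt{2v_\varepsilon}+o(1))\vartheta$. Letting $\varepsilon\to0$ proves the upper bound in Theorem 1(i). □

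## D Independent Upper Bound

### D.1 The Selector

Fix $\varepsilon>0$ and put $\bar\omega=(1+\varepsilon)\omega$. We first modify $\phi$ so that it is bounded and exactly linear near zero. For small $\delta>0$, choose a continuous $\tilde w:\mathbb R\to[0,1]$ such that

- $\tilde w=0$ on $(-\infty,\delta]$ and $\tilde w\le w$ on $[\delta,2\delta]$;
- $\tilde w=w$ on $[2\delta,1/\delta]$;
- $\tilde w\ge w$ on $[1/\delta,\infty)$ and $\tilde w=1$ on $[2/\delta,\infty)$.

Set $\varphi(x)=\int_0^{x_+}(1-\tilde w)$. For $x\ge0$, we have $\varphi\le\min\{x,\phi+2\delta\}$. Hence

$$
\varphi^2-\phi^2\le\min\{x^2,4\delta x\}\le(4\delta)^{2-p}x^p,\qquad \tilde w^s\le w^s+(\delta x)^p.
$$

We can therefore fix $\delta$ so that

$$
\tilde w(x)^s+\varphi(x)^2\le(1+\varepsilon)c_\star|x|^p\qquad(x\in\mathbb R).\tag{13}
$$

Given $t$, take $T$ from (9). Write $L_{i,j}$ for the observations of candidate $j$. The selector $\hat j_t$ minimizes

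$$
\hat\rho_j=\min_{|q|\le Q}\big[\hat G_j(q)-\hat G_j(0)\big]+\frac T{\tau n}\sum_{i=1}^n\varphi(L_{i,j}/T).
$$

Decompose this as $\hat\rho_j=\rho_j-b_j+\xi_j+\zeta_j$. Here $\zeta_j$ is the first term minus its population value, $\xi_j$ is the second term minus its mean, and

$$
b_j=\tau^{-1}\mathbb E\big[(L_j)_+-T\varphi(L_j/T)\big].
$$

The reference determines the bias and noise scales

$$
\beta(t)=\frac{2B}\tau\|\tilde w(L_0/T)\|_s,\qquad\sigma(t)=\frac T{\tau\sqrt n}\|\varphi(L_0/T)\|_2 .
$$

**Lemma 6 (Joint control of bias and noise).** *Uniformly over $t\asymp\sqrt{\log K}$ and $P\in\mathcal P_K$,*

$$
\beta(t)+t\sigma(t)\le\bar\omega(t),\tag{14}
$$

$$
\max_j|b_j-b_1|\le\beta(t)+o(\omega(t)),\qquad\max_j\big|\|\xi_j\|_2-\sigma(t)\big|=o(\omega(t)/t),\tag{15}
$$

$$
\mathbb E(\rho_{\hat j_t}-\rho_1)\le\beta(t)+\sigma(t)\sqrt{2\log K}+o(\omega(t)).\tag{16}
$$

*Proof.* Write $\mathbb E\tilde w(L_0/T)^s=\pi R'$ and $\mathbb E\varphi(L_0/T)^2=\pi V'$. By (13) and (9), $R'+V'\le1+\varepsilon$. Young's inequality gives

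$$
\frac{\tau(\beta+t\sigma)}{2\pi\eta T}=R^{1/r}R'^{1/s}+\frac2s\sqrt{VV'}\le\frac Rr+\frac{R'+V+V'}s\le\frac d2+\frac\varepsilon s .
$$

Since $1/s\le d/2$, (14) follows from (10).

For the bias, $z_+-T\varphi(z/T)$ has derivative $\tilde w(z/T)$. Hölder's inequality gives

$$
\tau|b_j-b_0|\le B\sup_{0\le\lambda\le1}\big\|\tilde w\big((L_0+\lambda U_j)/T\big)\big\|_s .
$$

Let $\operatorname{osc}$ be the modulus of continuity of $\tilde w^s$. Since $\tilde w$ vanishes below $\delta$, for $0<h\le\delta/2$ we have

$$
\mathbb E\tilde w\Big(\frac{L_0+\lambda U_j}T\Big)^s\le\mathbb E\tilde w\Big(\frac{L_0}T\Big)^s+\operatorname{osc}(h)\,\mathbb P(L_0>\delta T/2)+\mathbb P(|U_j|>hT).
$$

The first probability is $O(T^{-p})$. For each fixed $h$, the second is $o(T^{-p})$, because $r>p$. Since $h$ is arbitrary, the excess is at most $o(T^{-p})$. Taking $s$th roots gives $|b_j-b_0|\le\beta/2+o(T^{-a})$, which proves the first part of (15).

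For the noise, put $r_1=\min\{r,2\}>p$. Then

$$
T^2\,\mathbb E\big[\varphi(L_j/T)-\varphi(L_0/T)\big]^2\le\mathbb E\min\{|U_j|,2T/\delta\}^2=O(T^{2-r_1})=o(T^{2-p}).
$$

Also $0\le T\,\mathbb E\varphi(L_j/T)\le M+B=o(T^{1-p/2})$. The second part of (15) follows from (10).

Finally, $\hat\rho_{\hat j_t}\le\hat\rho_1$ implies

$$
\rho_{\hat j_t}-\rho_1\le\max_j|b_j-b_1|+\xi_1+\max_j(-\xi_j)+2\max_j|\zeta_j|.\tag{17}
$$

By (5) and (6), the last term has $L^2$ norm $O(\sqrt{\log K/n})=o(\omega(t))$. Apply (7) to the $-\xi_j$. Its remainder has order $Tt^2/n\asymp T^{1-d}=o(T^{-a})$, since $d-1-a=1-p/r>0$. This proves (16). □

### D.2 Growing $K$

Take $t=\sqrt{2\log K}$. By (14), (16), and Proposition 2(c), the regret is at most $(1+\varepsilon+o(1))\omega(1)\kappa_K$. Since $\varepsilon$ is arbitrary, the upper bound follows.

### D.3 Fixed $K$

The maximum of $K-1$ independent standard normals has a log-concave density. Convolution and taking upper tails preserve log-concavity (Prékopa, 1973), so $\Psi_K$ is log-concave. Hence $h_K=-\Psi_K'/\Psi_K$ is positive, continuous, and nondecreasing. Fix $0<t_0<t_1$ such that

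$$
t_1h_K(t_1)>1,\qquad t_0^{2\gamma}\big(1+h_K(t_0)\sqrt{2\log K}\big)\le\kappa_K.\tag{18}
$$

**Choosing the scale.** Let $\hat\sigma(t)$ be $\sigma(t)$ computed from the empirical law of the reference sample. It is continuous in $t$. Let $\hat t$ be the least $t\in[t_0,t_1]$ with

$$
\hat\sigma(t)\le\bar\omega(t)h_K(t),
$$

and set $\hat t=t_1$ if there is none. We use the selector $\hat j_{\hat t}$. Because $\hat t$ is independent of the candidate samples, we may condition on it.

On $[t_0,t_1]$, we have $T\le CT_n$ with $T_n=n^{1/d}$. The derivative of $T^2\varphi(z/T)^2$ lies in $[0,2z]$ on $[0,2T/\delta]$ and vanishes elsewhere. Moreover, $\mathbb E|\hat F_0(z)-F_0(z)|\le(M_0z^{-p}/n)^{1/2}$ for $z>0$. Thus

$$
\mathbb E\sup_t|\hat\sigma(t)^2-\sigma(t)^2|\le\frac C{n^{3/2}}\int_0^{CT_n}z^{1-p/2}dz=O\big(n^{-2\gamma}(T_n^p/n)^{1/2}\big)=o(n^{-2\gamma}),
$$

since $d>p$. Hence there is a deterministic sequence $\epsilon_n\to0$ such that $\sup_t|\hat\sigma-\sigma|\le\epsilon_nn^{-\gamma}$ with probability tending to one, uniformly over the class. The conditional regret is always $O(n^{-\gamma})$, by (14) and (16). The exceptional event is therefore negligible.

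Off that event, (14) and (18) show that $t_1$ satisfies the inequality defining $\hat t$, for large $n$. If $\hat t=t_0$, then (14), (16), and (18) bound the conditional regret by $\bar\omega(1)\kappa_K+o(n^{-\gamma})$. Otherwise, continuity gives equality in the defining inequality, so that

$$
\sigma(\hat t)=\bar\omega(\hat t)h_K(\hat t)+o(n^{-\gamma}).\tag{19}
$$

**Gaussian limit.** It remains to bound the regret along an arbitrary sequence of laws and deterministic $t_n\in[t_0,t_1]$ satisfying (19). Divide all gaps, biases, and errors by $\bar\omega(1)$. Pass to a subsequence on which $t_n\to t$, the quantities $\beta$, $\sigma$, and $b_j-b_1$ converge, and each $\rho_j-\rho_1$ tends to some $\Delta_j\in[0,\infty]$. Keeping the same letters for the limits, we have

$$
\sigma=t^{2\gamma}h_K(t)>0,\qquad\beta+t\sigma\le t^{2\gamma},\qquad|b_j-b_1|\le\beta .
$$

Before normalization, each summand of $\xi_j$ is $O(T_n/n)=o(n^{-\gamma})$. By (15) and Lindeberg's theorem, the normalized $\xi_j$ converge jointly to independent variables $\sigma Z_j$. The normalized $\zeta_j$ tend to zero in $L^2$.

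By (17), the normalized regret is bounded in $L^2$. Its expectation therefore converges, and candidates with $\Delta_j=\infty$ contribute nothing. For the others, put $\mu_j=(\Delta_j-(b_j-b_1))/\sigma$. Then $0\le\Delta_j\le\beta+\sigma\mu_j$, and Lemma 4 bounds the limiting regret by $\sup_u(\beta+\sigma u)\Psi_K(u)$.

For every $u$,

$$
\beta+\sigma u\le t^{2\gamma}\big(1+h_K(t)(u-t)\big)\le t^{2\gamma}e^{h_K(t)(u-t)}.
$$

Log-concavity gives $\Psi_K(u)\le\Psi_K(t)e^{-h_K(t)(u-t)}$. The supremum is thus at most $t^{2\gamma}\Psi_K(t)\le\kappa_K$. Letting $\varepsilon\to0$ completes the upper bound in Theorem 1(ii). □

## E Matching Lower Bounds

### E.1 A Testing Lemma

**Lemma 7 (Small perturbations).** *Let $P^{(v)}$, $1\le v\le K$, have densities $1+u_v$ with respect to a law $\bar P$, all depending on $n$. Suppose $\max_v\|u_v\|_\infty\to0$ and $n\,\mathbb E_{\bar P}u_v^2=t_n^2$ for every $v$. Consider the least average error probability for identifying $v$ from $n$ i.i.d. observations.*

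*(a) If $K\to\infty$ and $\limsup t_n^2/(2\log K)<1$, it tends to one.*

*(b) If $K$ is fixed, $t_n\to t>0$, and the $u_v$ are independent under $\bar P$, it tends to $\Psi_K(t)$.*

*Proof.* Let $\Lambda_v$ be the sum of $\log(1+u_v)$ over the sample. By Taylor expansion, its mean is $(1+o(1))t_n^2/2$ under $P^{(v)}$ and $-(1+o(1))t_n^2/2$ under $\bar P$. Under either law, its variance is $(1+o(1))t_n^2$.

For (a), choose $\theta<1$ above the stated limsup. For every selector,

$$
\mathbb P_v(\hat j=v)\le\mathbb P_v(\Lambda_v>\theta\log K)+K^\theta\,\bar{\mathbb P}(\hat j=v).
$$

The first term tends to zero uniformly in $v$, by Chebyshev's inequality. The second averages to $K^{\theta-1}$.

For (b), the Bayes rule maximizes $\Lambda_j$. Under $P^{(v)}$ these statistics are independent, and those with $j\ne v$ keep their laws under $\bar P$. Lindeberg's theorem gives the limits $tZ_v+t^2/2$ for $j=v$ and $tZ_j-t^2/2$ otherwise. □

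### E.2 Independent Evaluation: The Least Favorable Tail

For fixed $K$, let $t$ attain $\kappa_K$. For $K\to\infty$, let $t=\sqrt{2\log K}$. Take $T,\pi,\eta$ from (9), and fix $X>0$.

**Construction.** The function $k=2\phi/s$ is bounded on $[0,X]$. For $|z|\le\eta$, put $f_z=(1+zk)f$, which is positive on $(0,X)$ for large $n$. Since $kf=-m'$,

$$
S_z(x):=\int_x^Xf_z=S_0(x)+z\,[m(x)-m(X)].
$$

Let $Y$ be uniform on $(0,1)$, and define

$$
x_z=\inf\{x\in[0,X]:\pi S_z(x)\le Y\},\qquad L^z=Tx_z .
$$

For large $n$, the variable $x_z$ has density $\pi f_z$ on $(0,X)$, and its remaining mass is an atom at zero larger than $\alpha$. Under hypothesis $v$, set $L_0=L^0$, $L_v=L^{-\eta}$, and $L_j=L^{\eta}$ for all other candidates. All quantiles are zero, and $P_0$ does not depend on $v$. Revealing them gives no information.

**Class membership.** By (8) and (9), $\mathbb E(L^0)^p\le M^p$. The map $z\mapsto x_z$ is continuous and nondecreasing. Where $x_z>0$, implicit differentiation gives

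$$
0\le\partial_zx_z=\frac{m(x_z)-m(X)}{f_z(x_z)}\le(1+O(\eta))\,w(x_z)^{s-1}.
$$

For finite $r$ we have $r(s-1)=s$, so (8) gives $\|\partial_zx_z\|_r\le(1+O(\eta))(\pi R)^{1/r}$. For $r=\infty$ the same bound is immediate. Minkowski's integral inequality and (9) yield

$$
\|L^{\pm\eta}-L^0\|_r\le(1+O(\eta))B.
$$

Dividing every loss by a common factor $1+O(\eta)$ puts the family in $\mathcal P_K$. This leaves the testing problem unchanged and multiplies the gaps by $1+o(1)$.

**Gap and information.** The ES of $L^z$ is $\mathbb EL^z/\tau=(\pi T/\tau)\int_0^XS_z$. By (10), every wrong choice has regret

$$
\frac{2\pi\eta T}\tau\int_0^X[m-m(X)]=\omega(t)\,g_X,\qquad g_X:=\frac2d\int_0^X[m-m(X)].
$$

By (8) and monotone convergence, $g_X\to1$ as $X\to\infty$.

The likelihood ratio of $L^{-\eta}$ to $L^\eta$ is $1-2\eta k/(1+\eta k)$ on the continuous part and $1+O(\pi\eta)$ at zero. Let $\bar P$ be the product of the marginals when every candidate has the law of $L^\eta$. Lemma 7 applies, with

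$$
t_n^2=(1+o(1))\,4n\pi\eta^2\int_0^Xk^2f=(\iota_X+o(1))\,t^2,\qquad\iota_X:=\frac1I\int_0^Xk^2f<1 .
$$

For fixed $K$, the error probability tends to $\Psi_K(t\sqrt{\iota_X})\ge\Psi_K(t)$. For $K\to\infty$, it tends to one, and Proposition 2(c) applies. In both cases,

$$
\mathfrak R_{\rm ind}\ge(g_X-o(1))\,\omega(1)\kappa_K.
$$

Letting $X\to\infty$ completes Theorem 1(ii). □

### E.3 Synchronized Evaluation: A Conditional Tilt

Take $P\in\mathcal P_1$. Put $S=(L_1-q_1)_+$ and $h_0=S-\mathbb E[S\mid L_0]$, and suppose $\|h_0\|_2>0$. By clipping and conditional recentering, approximate $h_0$ in $L^2$ by a bounded $h(L_0,L_1)$ with $\mathbb E[h\mid L_0]=0$.

Under $\bar P$, draw $L_0\sim P_0$ and then $K$ conditionally independent copies of $L_1$. Let $P^{(v)}$ have density $1-\eta h(L_0,L_v)$ with respect to $\bar P$, where now

$$
n\eta^2\|h\|_2^2=2(1-\varepsilon)\log K .
$$

Then $\eta\to0$. The laws of $L_0$ and of $(L_0,L_j)$ for $j\ne v$ are unchanged. Candidate $v$ has contrast norm at most $(1+\eta\|h\|_\infty)B$, so rescaling by $1+o(1)$ again gives class membership.

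Evaluating the RU objective of candidate $v$ at $q_1$ shows that its ES decreases by at least

$$
\eta\,\mathbb E[hS]/\tau=\eta\,\mathbb E[hh_0]/\tau.
$$

Lemma 7(a) gives

$$
\mathfrak R_{\rm sync}\ge(1-o(1))\,\frac{\mathbb E[hh_0]}{\tau\|h\|_2}\sqrt{\frac{2(1-\varepsilon)\log K}n}.
$$

Let $\varepsilon\to0$ and $h\to h_0$, and take the supremum over $P$. Since $\sup_P\|h_0\|_2^2=v_\star$, this completes Theorem 1(i). □

## F Evaluation of the Constants

**Proof of Proposition 2(a), lower bound.** The values of $W_2$ and $W_\infty$ follow by substitution. For admissible $(x,y)$, put

$$
\Sigma=x^{1-s}+y^{1-s},\qquad u_+=Bx^{1-s}\Sigma^{-1/r},\qquad u_-=By^{1-s}\Sigma^{-1/r}.
$$

Let $(L_0,L_1)$ equal $(u_-,u_++u_-)$, $(u_-,0)$, and $(0,0)$ with probabilities $x$, $y$, and $1-x-y$. Then $\|U_1\|_r=B$ and $q_1=0$. The expected conditional variance is $B^2\Sigma^{2/s}xy/(x+y)$.

If $x+y=1$, subtracting $u_-$ from both losses makes $L_0=0$, so the law lies in $\mathcal P_1$ for every $M$. This proves $v_\star>0$, and also $v_\star\ge B^2W_r$ for $r\in\{2,\infty\}$.

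In general, symmetry lets us assume $x\le y$. Then $u_-\le u_+$, so $\|L_0\|_p\le\|U_1\|_r=B$. Hence $v_\star\ge B^2W_r$ whenever $M\ge B$.

**Proof of Proposition 2(a), upper bound.** Let $\mathcal A=\{L_1>q_1\}$, so that $\mathbb P(\mathcal A)\le\tau$. For $b\ge0$, predicting $(L_1-q_1)_+$ by $(L_0-q_1-b)_+$ bounds the expected conditional variance by

$$
\mathbb E\big[(|U_1|+b)^2\mathbf 1_{\mathcal A}+(|U_1|-b)_+^2\mathbf 1_{\mathcal A^c}\big].\tag{20}
$$

If $r=2$ or $\tau\ge1/2$, take $b=0$. Then (20) is at most $B^2$, and $W_r\ge1$, as $x=y=\bar\tau$ shows. If $r=\infty$ and $\tau<1/2$, take $b=(1-2\tau)B$, which gives $4\tau(1-\tau)B^2$.

It remains to treat $2<r<\infty$ and $\tau<1/2$. Let $z_0\in(0,1)$ solve $rz^{r-2}+(r-2)z^{r-1}=2$, and set

$$
z=\max\{z_0,(\tau/\alpha)^{1/(r-1)}\},\qquad y=\tau z^{1-r}\le\alpha,\qquad b=\frac{z-z^{r-1}}{1+z^{r-1}},\qquad\lambda=\frac{2(1+b)}r .
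$$

The desired bound does not involve $M$, so we may rescale to make $B^r=\tau+yz^r=\tau(1+z)$. Direct calculation gives $z-b=(1+b)z^{r-1}\ge2z/r$, with equality when $z=z_0$.

On $u\ge0$, define

$$
g_+(u)=(u+b)^2-\lambda u^r,\qquad g_-(u)=(u-b)_+^2-\lambda u^r.
$$

The derivative $g_+'$ is concave, positive at 0, and zero at 1. So $g_+$ is maximized at 1.

The function $g_-$ decreases on $[0,b]$ and has a concave derivative on $[b,\infty)$. It also satisfies

$$
g_-'(z)=0,\qquad g_-''(z)=2-\frac{2(r-1)(z-b)}z<0,\qquad g_-(z)=(z-b)\Big(z-b-\frac{2z}r\Big)\ge g_-(0).
$$

So $g_-$ is maximized at $z$.

We have $g_+(1)\ge g_+(z)\ge g_-(z)$, and either $y=\alpha$ or $g_-(z)=0$. Hence (20) is at most

$$
\lambda B^r+\tau g_+(1)+yg_-(z)=\tau(1+b)^2+y(z-b)^2=\frac{\tau(1+z)^2}{1+z^{r-1}} .
$$

The last expression is $B^2$ times the objective defining $W_r$, evaluated at $(\tau,y)$. □

**Proof of Proposition 2(b).** For $s=1$, (4) is the Riccati equation $1-\phi'+\phi^2=c_\star x^p$. The function $u(x)=\exp(-\int_0^{|x|}\phi)$ is positive, $C^2$, and exponentially decaying, and it solves

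$$
-u''+c_\star|x|^pu=u .
$$

A positive eigenfunction is the ground state. Rescaling $x$ gives $c_\star^{2/(p+2)}E_p=1$. Substitute this into (3), with $d=p+2$ and $\gamma=p/(p+2)$. Lemma 3 also gives $f=m\propto u^2$, as stated in Section 5. □

**Proof of Proposition 2(c).** Markov's inequality gives

$$
t\Psi_K(t)\le\mathbb E\Big(\max_{j\le K}Z_j-Z_1\Big)\le\sqrt{2\log K}.
$$

Since $2\gamma<1$, we get $t^{2\gamma}\Psi_K(t)\le(t\Psi_K(t))^{2\gamma}\le(2\log K)^\gamma$. Conversely, $\Psi_K(\theta\sqrt{2\log K})\to1$ for every $\theta<1$, because $\max_{2\le j\le K}Z_j/\sqrt{2\log K}\to1$ in probability. □
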